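# Error Bounds for Policy and Value Function Iteration on a Grid of Prices: Strongly Concave Dynamic Models with Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Error bounds are obtained for discounted models with a strongly concave return, convex inequality constraints, finitely many shocks and any number of continuous states. The grid, of size $h$, is placed on shadow prices, and maximizations are solved to a tolerance $\varepsilon$. If the value function is Lipschitz, the approximation error is of order $h^2$ without any interiority assumption. Linear interpolation on a uniform state grid can be only of order $h$ in this class. Suppose also that the value function has bounded curvature around the optimal successor states, which must lie inside the state space but may lie on the constraints. The first theorem then shows that policy iteration, with two improvement steps per evaluation, converges globally and geometrically up to an error $O((h^2+\varepsilon)/(1-\beta))$. The rate depends only on a ratio of curvatures, and not on $h$, the dimension or the discount factor $\beta$. Under the same assumptions, the second theorem shows that value iteration gives a policy with error $O(h+\sqrt\varepsilon)$ after logarithmically many steps, with no factor $1/(1-\beta)$ in the error or in the number of steps. For $C^2$ data, the assumptions on the value function hold uniformly in $\beta$ under a rank condition and a contraction condition on the binding constraints.

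**Keywords:** error bounds, policy iteration, inequality constraints, convex duality.

**JEL Classification:** C61, C63, C65

## 1. Introduction

Models with borrowing limits or irreversible investment seldom have closed-form solutions. Fast methods for them are therefore judged against a benchmark, usually computed by Value Function Iteration (VFI) or Policy Function Iteration (PFI). A benchmark needs an error bound that remains informative when constraints bind, the grid is fine and the discount factor $\beta$ is close to one.

For interior solutions, Santos and Vigo-Aguiar (1998) bound the error of linear interpolation on a state grid of size $h$. Their bounds have order $h^2/(1-\beta)$ for the value and $h/\sqrt{1-\beta}$ for the policy. Santos and Rust (2004) prove that PFI converges with order $3/2$ when the discretized value function is concave. Pierri (manuscript) combines these results with a logarithmic barrier in order to admit inequality constraints. His main result, his Theorem 3.1, bounds the error of PFI by

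$$\frac{\gamma h^2}{2(1-\beta)}+\Big[\frac{C}{(1-\beta)h}\Big]^{n+1}M^{3/2}+\varepsilon .$$

Following him, the three terms will be called the approximation error (APE), the fixed point error (FPE) and the maximization error (ME).

This bound has three limitations. First, it concerns the model modified by the barrier, and the Hessian bound $\gamma$ depends on the barrier parameter. For the original model the APE can be of order $h$ (Proposition 3.3). Second, concavity of the discretized value function is assumed. Third, the FPE term grows with $n$ when $h$ is small. The underlying Santos–Rust inequality guarantees progress only after the FPE has fallen to order $(1-\beta)^2h^2$, when it no longer dominates the APE. Until then the available rate is $\beta^n$, which requires a number of iterations proportional to $1/(1-\beta)$.

This paper addresses these limitations by placing the grid on shadow prices and using the barrier only inside each maximization. It proves two main theorems for strongly concave models with finitely many shocks, in any dimension.

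Theorem 3.1 concerns PFI with two improvement steps per evaluation. If the value function $W$ is Lipschitz, the APE is $O(h^2/(1-\beta))$ for the original model. Suppose also that $W$ has bounded curvature around the optimal successor states (Assumption 4), and let $\kappa$ be the ratio of this curvature to the concavity modulus of the return. Then the FPE term is multiplied by $1-1/(73\kappa^2)$ at every iteration, starting from the first, at the cost of a factor of order $\kappa^2$ in the other two terms.

Theorem 3.2 concerns VFI. Under the same curvature assumption, the policy converges geometrically up to an error $O(h+\sqrt\varepsilon)$, and the factor $1/(1-\beta)$ appears nowhere in the bound. Proposition 2.1 gives conditions on binding constraints under which all the constants are uniform in $\beta$.

Several ingredients come from earlier work. Approximation from above by affine functions with prescribed slopes is due, in this setting, to Fukushima and Waki (2013), who obtain convergent and computable bounds. Algorithm 1 below is essentially their upper scheme. Conjugate Bellman equations are used by Carpio and Kamihigashi (2016), Leclère et al. (2020) and Kolarijani et al. (2021). The smoothness of the conjugate of a strongly concave function is classical. Multi-step policy improvement is studied by Efroni et al. (2018). The value loss used as a Lyapunov function comes from turnpike theory (McKenzie, 1986; Montrucchio, 1995).

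Convergence faster than $\beta^n$ is known under other hypotheses. Morton and Wecker (1977) and Bray (2019a, 2019b) obtain it from mixing properties of the optimally controlled chain. Rantzer (2006) assumes that the stage cost dominates a fixed fraction of the continuation cost. Shin, Na and Anitescu (2022) treat linear-quadratic problems without inequality constraints. For non-interior solutions, Li (2015) converts value errors into policy errors. What appears to be new here are global rates and second-order error terms that hold simultaneously for all grid sizes and discount factors, with binding constraints, inexact maximization and an arbitrary finite shock chain.

Section 2 presents the model and the tools. Section 3 describes the algorithms and states the theorems. Section 4 concludes. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1 The Model

The endogenous state $k$ belongs to a compact convex set $K\subset\mathbb R^d$ with nonempty interior. The shock $z$ follows a Markov chain on a finite set $Z$ with an arbitrary transition matrix $Q$. The feasible successors form a set $\Gamma(k,z)\subset K$, and $\Omega_z$ is the graph of $\Gamma(\cdot,z)$. The Euclidean norm is $|\cdot|$ and the supremum norm is $\|\cdot\|$. A function $f$ is *$\alpha$-concave* if $f+\frac\alpha2|\cdot|^2$ is concave.

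**Assumption 1:** $\Gamma$ is nonempty valued and continuous, and each $\Omega_z$ is compact and convex.

**Assumption 2:** For some $\alpha>0$, each return function $u(\cdot,\cdot,z)$ is continuous and $\alpha$-concave on $\Omega_z$.

For $\beta\in(0,1)$, the Bellman equation

$$W(k,z)=\max_{k'\in\Gamma(k,z)}\Big\{u(k,k',z)+\beta\sum_{z'}Q(z,z')W(k',z')\Big\}\tag{1}$$

has a unique continuous solution. It is concave in $k$, and the maximizer $g(k,z)$ is unique (Stokey, Lucas and Prescott, 1989, Ch. 9). Adding $\frac\alpha2|k|^2$ to both sides shows that $W(\cdot,z)$ is $\alpha$-concave. Put $\omega=\max u-\min u$.

For a price vector $p\in\mathbb R^d$, define

$$W^*(p,z)=\max_{k\in K}\{W(k,z)-p\cdot k\}=\max_{(k,k')\in\Omega_z}\Big\{u(k,k',z)-p\cdot k+\beta\sum_{z'}Q(z,z')W(k',z')\Big\}.\tag{2}$$

The *value loss* is

$$\Delta(p,k,z)=W^*(p,z)+p\cdot k-W(k,z)\ge0 .$$

It vanishes exactly when $p$ is a supergradient of $W(\cdot,z)$ at $k$.

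### 2.2 Regularity of the Value Function

**Assumption 3:** There is a compact box $P\subset\mathbb R^d$ containing $0$ such that each $W(\cdot,z)$ has a supergradient in $P$ at every point of $K$. The diameter of $P$ is denoted by $R$.

If $W$ is $G$-Lipschitz in $k$, one can take $P=[-G,G]^d$. Kinks are allowed. The next assumption is used only where it is mentioned.

**Assumption 4:** There is $L\ge\alpha$ with the following property. For every optimal successor $y=g(k,z)$ and every $z'$, the closed ball of radius $R/L$ around $y$ lies in $K$, the function $W(\cdot,z')$ is differentiable at $y$, and

$$W(y+\xi,z')\ge W(y,z')+\nabla W(y,z')\cdot\xi-\tfrac L2|\xi|^2\qquad\text{for }|\xi|\le R/L .$$

Write $\kappa=L/\alpha\ge1$.

Here $y$ is interior to the state space $K$, but it may lie on the boundary of $\Gamma(k,z)$. The algorithms do not use the value of $L$. The following criterion is in the spirit of the differentiability conditions of Rincón-Zapatero and Santos (2009).

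**Proposition 2.1:** *Let Assumptions 1 and 2 hold. Suppose that*

$$\Omega_z=\{(k,k')\in K\times\mathbb R^d:\ c_i(k,k',z)\ge0,\ i=1,\dots,m\}\subset K\times\operatorname{int}K,$$

*with $u$ and the $c_i$ of class $C^2$ near $\Omega_z$. Let $C_z\subset\Omega_z$ be a compact set containing the graph of $g(\cdot,z)$. At each point of $C_z$ whose set $I$ of active constraints is nonempty, assume that*

*i) $J=D_{k'}c_I$ has full row rank;*

*ii) $J^\top(JJ^\top)^{-1}D_kc_I$ has operator norm less than one.*

*Then Assumptions 3 and 4 hold with $P$ and $L$ depending only on $K$, $u$, the $c_i$ and the $C_z$. In particular, if i) and ii) hold on all of $\Omega_z$, the same $P$ and $L$ serve for every $\beta$ and $Q$.*

Proof: see the Appendix.

Condition ii) says that a change in the current state can be absorbed by a smaller change in the next one. The norm equals $\rho$ for an irreversibility constraint $k'\ge\rho k$ with $0<\rho<1$, and it is zero for a fixed borrowing limit. Strict complementarity is not required.

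### 2.3 Approximation Methods

Partition $P$ into boxes of diameter at most $h$, with $0$ among the vertices. Let $P_h$ be the set of vertices and $N$ their number. A *node* is a pair $s=(p,z)\in P_h\times Z$. Throughout,

$$\eta=\frac{h^2}{8\alpha}.$$

A vector $U$ of values at the nodes represents the concave function

$$V_U(k,z)=\min_{p\in P_h}\{U(p,z)+p\cdot k\}.$$

The counterpart of (2) is the monotone operator

$$DU(p,z)=\max_{(k,k')\in\Omega_z}\Big\{u(k,k',z)-p\cdot k+\beta\sum_{z'}Q(z,z')V_U(k',z')\Big\}.\tag{3}$$

This is a concave program for every $U$ and in every dimension. It is defined for all $p\in\mathbb R^d$, although the algorithms solve it only at nodes. The following standard facts apply to both (2) and (3).

**Lemma 2.2:** *Let $f$ be continuous and $\alpha$-concave on $\Omega_z$. Let $\Phi(p)=\max_{\Omega_z}\{f(k,k')-p\cdot k\}$, and let $x(p)$ be the $k$-component of the maximizer. For all $p,w,y\in\mathbb R^d$ and $q\in P$,*

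$$0\le\Phi(p+w)-\Phi(p)+x(p)\cdot w\le\frac{|w|^2}{2\alpha},\tag{4}$$

$$\min_{p\in P_h}\{\Phi(p)+p\cdot y\}\le\Phi(q)+q\cdot y+\eta.\tag{5}$$

Proof: see the Appendix.

### 2.4 Barrier Methods

A *price policy* $\sigma$ assigns to each node $s=(p,z)$ and each $z'$ a probability distribution $\sigma(\cdot\mid s,z')$ on $P_h$. It induces the stochastic matrix

$$Q_\sigma(s,s')=Q(z,z')\,\sigma(p'\mid s,z'),\qquad s'=(p',z').$$

Let $E_s$ denote expectation over $s'$ under $Q_\sigma(s,\cdot)$. The one-period profit of $\sigma$ is

$$\pi_\sigma(s)=\max_{\Omega_z}f_s,\qquad f_s(k,k')=u(k,k',z)-p\cdot k+\beta E_s[p']\cdot k'.$$

A minimum is at most an average, so at the nodes

$$DU\le\pi_\sigma+\beta Q_\sigma U.\tag{6}$$

By the minimax theorem, some $\sigma$ gives equality. The usual central path calculation (Fiacco and McCormick, 1990) shows that the barrier method produces a policy that nearly does.

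**Lemma 2.3:** *Suppose that $\Omega_z$ is described by $m$ differentiable concave inequalities $c_i\ge0$, including those for $K$, which hold strictly at some point. Suppose that $u$ is differentiable on $\operatorname{int}\Omega_z$. For a node $s=(p,z)$ and $\mu>0$, let $(k,k',t)$ maximize*

$$u(k,k',z)-p\cdot k+\mu\sum_i\ln c_i+\beta\sum_{z':\,Q(z,z')>0}Q(z,z')\Big[t_{z'}+\mu\sum_{p'\in P_h}\ln\big(U(p',z')+p'\cdot k'-t_{z'}\big)\Big].$$

*Then $\sigma(p'\mid s,z')=\mu/(U(p',z')+p'\cdot k'-t_{z'})$ is a probability distribution whenever $Q(z,z')>0$. The number $r(s)=f_s(k,k')+m\mu$ satisfies*

$$r(s)\ge\pi_\sigma(s),\qquad r(s)+\beta E_sU(s')\le DU(s)+(m+N)\mu .$$

Proof: see the Appendix.

## 3. Error Bounds for Numerical Dynamic Programming on a Grid of Prices

### 3.1 The Structure of the Feasible Algorithms

The algorithms store a triple $(\sigma,r,U)$, where $r$ and $U$ are vectors indexed by the nodes. The triple is *admissible* if $r\ge\pi_\sigma$ and $r+\beta Q_\sigma U\le U$. Two operations are applied to it.

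A *sweep* with tolerance $\varepsilon\ge0$ replaces the triple by any $(\sigma',r',U')$ such that

$$r'\ge\pi_{\sigma'},\qquad U'=r'+\beta Q_{\sigma'}U\le\min\{U,\ DU+\varepsilon\}.\tag{7}$$

Such a triple always exists, since (6) is attained. Under the hypotheses of Lemma 2.3 it can be computed with $\mu=\varepsilon/(m+N)$, keeping the old row of $(\sigma,r)$ at any node where that row gives a smaller value.

An *evaluation* replaces $U$ by $(I-\beta Q_\sigma)^{-1}r$.

Neither operation increases $U$, and both preserve admissibility. The initial triple sends every node to the price $p'=0$ and has

$$r_0(p,z)=\max u+\max_{k\in K}(-p\cdot k),\qquad U_0(p,z)=\frac{\max u}{1-\beta}+\max_{k\in K}(-p\cdot k).$$

It is admissible.

**Algorithm 1 (VFI).** Obtain $U_{n+1}$ from $U_n$ by one sweep.

**Algorithm 2 (PFI).** Obtain $U_{n+1}$ from $U_n$ by two sweeps followed by one evaluation.

In both cases the computed value function is $V_n=V_{U_n}$.

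The first sweep in Algorithm 2 restores smoothness. An evaluation can produce irregular data, but after a sweep the data agree within $\varepsilon$ with a function satisfying (4).

### 3.2 Main Results

Put $\zeta=\eta+4\varepsilon=\dfrac{h^2}{8\alpha}+4\varepsilon$.

**Theorem 3.1:** *Let Assumptions 1–3 hold, and let $V_n$ be generated by Algorithm 2. For every $n\ge0$, $V_n\ge W$ on $K\times Z$, and the following bounds hold.*

*a)*
$$\|V_n-W\|\le\frac{h^2}{8\alpha(1-\beta)}+\frac{\omega\,\beta^{2n}}{1-\beta}+\frac{\varepsilon}{1-\beta}.$$

*b) With $B=\max\{4R^2/\alpha,\,2\omega\}$,*
$$(1-\beta)\|V_n-W\|\le\frac{2B}{n+1}+\sqrt{B\zeta}+\eta.$$

*c) If Assumption 4 also holds,*
$$(1-\beta)\|V_n-W\|\le\omega\Big(1-\frac1{73\kappa^2}\Big)^{n}+73\kappa^2\Big(\frac{h^2}{8\alpha}+4\varepsilon\Big).$$

Proof: see the Appendix.

The function $W$ is the value of the original constrained model. Multiplication by $1-\beta$ expresses the error in units of one-period return.

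Part a) gives second-order accuracy even when $W$ has kinks. Part c) is the principal result, because its right-hand side can depend on $\beta$ only through $\kappa$. Part b) shows that a rate free of $1/(1-\beta)$ survives without Assumption 4, although it is sublinear and reaches only accuracy $O(h+\sqrt\varepsilon)$.

For the second theorem, let $g_n(k,z)\in\Gamma(k,z)$ be the maximizer in (1) when $W$ is replaced by $V_n$ on the right-hand side. Let $W_{g_n}$ be the expected discounted return from following $g_n$ forever.

**Theorem 3.2:** *Let Assumptions 1–3 hold, and let $V_n$ be generated by Algorithm 1.*

*a) For every $n\ge0$, $\ 0\le(1-\beta)(V_n-W)\le\eta+\omega\beta^n+\varepsilon$ on $K\times Z$.*

*Suppose that Assumption 4 also holds. For $n\ge1$, put*

$$\ell_n=R\operatorname{diam}(K)\Big(1-\frac1{20\kappa}\Big)^{n-1}+378\kappa^3\zeta .$$

*b) The policy $g_n$ satisfies*
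$$\|g_n-g\|\le\sqrt{2\ell_n/\alpha},\qquad 0\le(1-\beta)(W-W_{g_n})\le\ell_n .$$

*c) One further sweep followed by a single evaluation gives a vector $U$ with $(1-\beta)\|V_U-W\|\le3\ell_n$.*

Proof: see the Appendix.

For comparison, applying the usual contraction estimates to a value error $h^2/(1-\beta)$ gives a policy error of order $h/\sqrt{1-\beta}$ and a welfare loss of order $h^2/(1-\beta)^2$. Part b) gives $h$ and $h^2/(1-\beta)$ when $\varepsilon=O(h^2)$, after $O(\kappa\log(1/h))$ sweeps.

The next proposition explains why the state grid was abandoned and shows that the order $h^2$ is best possible for this kind of approximation. Its second part is a classical observation in convex approximation.

**Proposition 3.3:**

*a) There is a deterministic model on $K=[0,1]$, with quadratic return and linear constraints, that satisfies Assumptions 1–3 with $\alpha=1$ and $P=[-2,2]$ for every $\beta$ and has the following property. Every function $V$ that is affine on the cells of the uniform state grid of size $h=2^{-j}$ satisfies $\|V-W\|\ge2h/27$.*

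*b) In every model satisfying Assumptions 1 and 2, if $V(\cdot,z)$ is affine on each of $N$ closed convex sets whose union is $K$, then $\|V-W\|\ge\frac{\alpha}{16}(\operatorname{vol}K/N)^{2/d}$.*

Proof: see the Appendix.

A uniform price grid has $N$ of order $h^{-d}$, so Theorem 3.1 a) attains the exponent in part b).

**Remark 1:** Under Assumptions 1–4, a per-period accuracy $\delta<\omega$ is reached by taking $\zeta\le\delta/(146\kappa^2)$ and $\lceil73\kappa^2\ln(2\omega/\delta)\rceil$ iterations of PFI. For fixed $d$, $Z$, $\alpha$, $\omega$, $P$ and $L$, this amounts to $O(\delta^{-d/2}\log(1/\delta))$ programs of the form (3) and $O(\log(1/\delta))$ linear systems, uniformly in $\beta$.

**Remark 2:** For $\varepsilon=0$ and a fixed grid, Algorithm 2 also converges superlinearly to the fixed point $U^h$ of the $\beta$-contraction $D$. The argument is the usual one (Bokanowski, Maroso and Zidani, 2009). Let $\sigma_n$ be the policy evaluated to obtain $U_{n+1}$, and let $\sigma^*$ attain equality in (6) at $U^h$. Since $\sigma_n$ attains equality at $DU_n$,

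$$0\le U_{n+1}-U^h\le\beta(I-\beta Q_{\sigma_n})^{-1}(Q_{\sigma^*}-Q_{\sigma_n})(DU_n-U^h).$$

By compactness and continuity, the distance from $\sigma_n$ to the set of such $\sigma^*$ tends to zero. Hence $\|U_{n+1}-U^h\|=o(\|U_n-U^h\|)$. No particular superlinear order is claimed.

## 4. Conclusions

Binding constraints can destroy the smoothness of the value function, but they preserve its strong concavity and hence the smoothness of its conjugate. A grid of prices therefore recovers second-order accuracy whenever the value function is Lipschitz. Under the additional curvature bound, the number of iterations needed to reach that order of accuracy is logarithmic and has no factor $1/(1-\beta)$.

The results have limits. The grid still grows exponentially with the dimension, and the numerical constants have not been optimized. The rates for PFI are proved with two sweeps per evaluation, and nothing is asserted about the rate of classical PFI on a state grid. Assumption 4 excludes kinks at optimal successor states. For models with such kinks, the guarantees are Theorem 3.1 a) and b) and Theorem 3.2 a).

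## References

Bokanowski, O., Maroso, S. and Zidani, H. "Some Convergence Results for Howard's Algorithm", *SIAM Journal on Numerical Analysis*, 2009, 47, 3001–3026.

Bray, R. L. "Strong Convergence and Dynamic Economic Models", *Quantitative Economics*, 2019a, 10, 43–65.

Bray, R. L. "Markov Decision Processes with Exogenous Variables", *Management Science*, 2019b, 65, 4598–4606.

Carpio, R. and Kamihigashi, T. "Fast Bellman Iteration: An Application of Legendre-Fenchel Duality to a Class of Deterministic Dynamic Programming Problems in Discrete Time", RIEB Discussion Paper 2016-26, Kobe University, 2016.

Efroni, Y., Dalal, G., Scherrer, B. and Mannor, S. "Beyond the One-Step Greedy Approach in Reinforcement Learning", *International Conference on Machine Learning*, 2018.

Fiacco, A. V. and McCormick, G. P. *Nonlinear Programming*, SIAM, 1990.

Fukushima, K. and Waki, Y. "A Polyhedral Approximation Approach to Concave Numerical Dynamic Programming", *Journal of Economic Dynamics and Control*, 2013, 37.

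Kolarijani, M. A. S., Max, G. F. and Mohajerin Esfahani, P. "Fast Approximate Dynamic Programming for Infinite-Horizon Markov Decision Processes", *NeurIPS*, 2021, arXiv:2102.08880.

Leclère, V., Carpentier, P., Chancelier, J.-P., Lenoir, A. and Pacaud, F. "Exact Converging Bounds for Stochastic Dual Dynamic Programming via Fenchel Duality", *SIAM Journal on Optimization*, 2020, 30.

Li, H. "Numerical Policy Error Bounds for η-Concave Stochastic Dynamic Programming with Non-interior Solutions", *Computational Economics*, 2015, 46.

McKenzie, L. W. "Optimal Economic Growth, Turnpike Theorems and Comparative Dynamics", *Handbook of Mathematical Economics*, Vol. 3, 1986.

Montrucchio, L. "A New Turnpike Theorem for Discounted Programs", *Economic Theory*, 1995, 5.

Morton, T. E. and Wecker, W. E. "Discounting, Ergodicity and Convergence for Markov Decision Processes", *Management Science*, 1977, 23.

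Pierri, D. "Theoretical Error Bounds for the Value and Policy Function Iteration Algorithms: An Application for Recursive Dynamic Models with Inequality Constraints", manuscript.

Rantzer, A. "Relaxed Dynamic Programming in Switching Systems", *IEE Proceedings: Control Theory and Applications*, 2006, 153.

Rincón-Zapatero, J. P. and Santos, M. S. "Differentiability of the Value Function without Interiority Assumptions", *Journal of Economic Theory*, 2009, 144, 1948–1964.

Santos, M. S. and Rust, J. "Convergence Properties of Policy Iteration", *SIAM Journal on Control and Optimization*, 2004, 42, 2094–2115.

Santos, M. S. and Vigo-Aguiar, J. "Analysis of a Numerical Dynamic Programming Algorithm Applied to Economic Models", *Econometrica*, 1998, 66, 409–426.

Shin, S., Na, S. and Anitescu, M. "Near-Optimal Performance of Stochastic Predictive Control", 2022, arXiv:2210.08599.

Stokey, N. L., Lucas, R. E. and Prescott, E. C. *Recursive Methods in Economic Dynamics*, Harvard University Press, 1989.

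## Appendix

One fact is used repeatedly. If an $\alpha$-concave function $f$ attains its maximum over a convex set at $v^*$, then $f(v)\le f(v^*)-\frac\alpha2|v-v^*|^2$ on that set.

### Proof of Proposition 2.1

Fix $(\bar k,\bar y)\in C_z$, with active set $I$ and matrix $J$. For $(x,k,y)$ near $(\bar k,\bar k,\bar y)$, the implicit function theorem gives a $C^2$ solution $w(x,k,y)$ of

$$c_I(x,y+J^\top w,z)=c_I(k,y,z),\qquad w(k,k,y)=0 .$$

Put $\varphi(x)=y+J^\top w(x,k,y)$, or $\varphi\equiv y$ if $I$ is empty. On a small neighborhood the inactive constraints stay positive, and by ii) the norm of $D\varphi$ is bounded by a number less than one.

A finite cover of the sets $C_z$ now gives constants $t_0>0$, $\rho<1$ and $C_0$ with the following property. For every $(k,y)\in C_z$ there is a map $\varphi$ on the closed ball of radius $t_0$ around $k$ such that:

- $\varphi(k)=y$, and $\varphi(x)\in\Gamma(x,z)$ whenever $x\in K$;
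- the norm of $D\varphi$ is at most $\rho$;
- $D^2\varphi$ and the first two derivatives of $x\mapsto u(x,\varphi(x),z)$ are bounded by $C_0$.

Let $K_0$ be the set of points whose closed $t_0$-ball lies in $K$. Decrease $t_0$ so that $K_0$ contains every feasible successor. Taking $y=g(k,z)$, equation (1) gives

$$W(x,z)\ge u(x,\varphi(x),z)+\beta\sum_{z'}Q(z,z')W(\varphi(x),z'),\quad\text{with equality at }x=k.$$

Let $\chi_1(t)$ be the supremum of $W(k,z)-W(x,z)$ over $z$ and $k,x\in K$ with $|x-k|\le t$. The last display yields $\chi_1(t)\le C_0t+\beta\chi_1(\rho t)$ for $t\le t_0$. Since $\chi_1$ is bounded, iteration gives $\chi_1(t)\le Gt$ with $G=C_0/(1-\rho)$. As $K$ is convex, $W$ is $G$-Lipschitz, and Assumption 3 follows.

Let $\chi_2(t)$ be the supremum of $2W(k,z)-W(k+\xi,z)-W(k-\xi,z)$ over $z$, $k\in K_0$ and $|\xi|\le t$, where $t\le t_0$. The points $\varphi(k\pm\xi)$ are within $C_0t^2/2$ of $y\pm D\varphi(k)\xi\in K$. Hence

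$$\chi_2(t)\le C_0(1+G)t^2+\beta\chi_2(\rho t).$$

Iteration gives $\chi_2(t)\le C_1t^2$ with $C_1=C_0(1+G)/(1-\rho^2)$. If $q$ is a supergradient at $y\in K_0$ and $|\xi|\le t_0$, then

$$W(y+\xi,z)\ge2W(y,z)-W(y-\xi,z)-C_1|\xi|^2\ge W(y,z)+q\cdot\xi-C_1|\xi|^2 .$$

Thus $W(\cdot,z)$ is differentiable at $y$, and Assumption 4 holds with $L=\max\{\alpha,2C_1,R/t_0\}$. ■

### Proof of Lemma 2.2

The lower bound in (4) follows by using the maximizer for $p$ in the problem for $p+w$. For the upper bound, every $(k,k')\in\Omega_z$ satisfies

$$f(k,k')-(p+w)\cdot k\le\Phi(p)-w\cdot x(p)-w\cdot(k-x(p))-\tfrac\alpha2|k-x(p)|^2,$$

and the last two terms add up to at most $|w|^2/(2\alpha)$.

For (5), write $q=\sum_j\lambda_jp_j$ as a convex combination of the vertices of its cell, and let $c$ be the center of the cell. Then

$$\sum_j\lambda_j|p_j-q|^2\le\sum_j\lambda_j|p_j-c|^2\le h^2/4 .$$

By (4), $\sum_j\lambda_j[\Phi(p_j)+p_j\cdot y]\le\Phi(q)+q\cdot y+\eta$. ■

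### Proof of Lemma 2.3

The objective tends to $-\infty$ at the boundary of its domain and as any $t_{z'}\to-\infty$, so a maximizer exists. The first order condition in $t_{z'}$ is $\sum_{p'}\sigma(p'\mid s,z')=1$.

Put $\nu_i=\mu/c_i(k,k',z)$. The remaining first order conditions say that $(k,k')$ is a stationary point of the concave function $f_s+\sum_i\nu_ic_i$. This function dominates $f_s$ on $\Omega_z$, so $\pi_\sigma(s)\le f_s(k,k')+m\mu=r(s)$. Finally,

$$r(s)+\beta E_sU(s')=u(k,k',z)-p\cdot k+m\mu+\beta\sum_{z'}Q(z,z')(t_{z'}+N\mu).$$

Since $t_{z'}<V_U(k',z')$, this is at most $DU(s)+(m+N)\mu$. ■

### Proof of Theorem 3.1

#### Part 1: Bound of the Approximation Error

Let $(\sigma,r,U)$ be admissible, and put $e=U-W^*$ at the nodes. Let $c=\max(-e)$. Since $W^*(p,z)+p\cdot k\ge W(k,z)$, we have $V_U\ge W-c$ on $K\times Z$. Admissibility and (6) then give $U\ge DU\ge W^*-\beta c$. Thus $c\le\beta c$, so $e\ge0$.

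Apply (5) to $W^*$, taking $y=k$ and taking for $q\in P$ a supergradient of $W(\cdot,z)$ at $k$. This gives

$$0\le V_U-W\le\|e\|+\eta\quad\text{on }K\times Z.\tag{A.1}$$

By (2), (3) and (7), a sweep therefore produces an error $e'$ with

$$\|e'\|\le\beta(\|e\|+\eta)+\varepsilon .$$

An evaluation does not increase the error. Initially $\|e\|\le\omega/(1-\beta)$, because $W\ge\min u/(1-\beta)$. After $j$ sweeps, then, $(1-\beta)\|e\|\le\omega\beta^j+\beta\eta+\varepsilon$. Together with (A.1), this proves part a) of both theorems.

#### Part 2: Bound of the Maximization Error

Consider two consecutive sweeps, which take $U$ to $Y$ and $Y$ to $Y'$. Let $(\sigma,r)$ be produced by the second one, and let $E_s$ and $f_s$ refer to this $\sigma$. For a node $s=(p,z)$, let

- $x^\circ_s$ be the $k$-component of the maximizer defining $DU(s)$;
- $(x_s,y_s)$ be the maximizer defining $DY(s)$;
- $(x_s^*,y_s^*)$ be the maximizer in (2), so that $y_s^*=g(x_s^*,z)$.

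For $y\in K$ and a node $s'=(p',z')$, define the slack

$$\gamma(y,s')=Y(s')+p'\cdot y-V_Y(y,z')\ge0 .$$

Define also

$$A(s)=r(s)+\beta E_sW^*(s')-W^*(s),\qquad F(s)=\Delta(p,x_s,z),$$

$$X(s)=\beta E_s\Delta(p',y_s,z'),\qquad S(s)=\beta E_s\Delta(p',y^*_s,z')+\tfrac\alpha4|y_s-y_s^*|^2 .$$

The first claim is that

$$\beta E_s\gamma(y_s,s')\le\varepsilon,\qquad S-\varepsilon\le A\le X-F+\varepsilon.\tag{A.2}$$

Put $b=r(s)-f_s(x_s,y_s)\ge0$. By the definitions and (7),

$$b+\beta E_s\gamma(y_s,s')=Y'(s)-DY(s)\le\varepsilon .$$

This proves the first inequality and shows that $b\le\varepsilon$. Next,

$$A(s)=b+u(x_s,y_s,z)-p\cdot x_s-W^*(s)+\beta E_s[p'\cdot y_s+W^*(s')].$$

By (1), $u(x_s,y_s,z)\le W(x_s,z)-\beta E_sW(y_s,z')$, which gives the upper bound on $A$. On the other hand, (2) gives

$$A(s)=r(s)-f_s(x_s^*,y_s^*)+\beta E_s\Delta(p',y_s^*,z').$$

Evaluating $f_s$ at the midpoint of $(x_s,y_s)$ and $(x_s^*,y_s^*)$ yields

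$$r(s)\ge\tfrac12(r(s)-b)+\tfrac12f_s(x_s^*,y_s^*)+\tfrac\alpha8|y_s-y_s^*|^2 .$$

Thus $r(s)-f_s(x_s^*,y_s^*)\ge\frac\alpha4|y_s-y_s^*|^2-b$, and (A.2) is proved.

The second claim compares a state $y$ carried into the next period with the state $x^\circ_{s'}$ demanded at the next price. For all $y\in K$, $q\in P$ and $\tau\in(0,1]$,

$$(q-p')\cdot(x^\circ_{s'}-y)\le\frac{\tau|q-p'|^2}{2\alpha}+\frac{\gamma(y,s')+\eta+\varepsilon}{\tau}.\tag{A.3}$$

To see this, put $\Phi=DU(\cdot,z')$ and $w=\tau(q-p')$, so that $p'+w\in P$. On $P_h$ we have $\Phi\le Y(\cdot,z')\le\Phi+\varepsilon$. By (5) and then (4),

$$\begin{aligned}\Phi(p')+p'\cdot y-\gamma(y,s')&\le V_Y(y,z')\le\Phi(p'+w)+(p'+w)\cdot y+\eta+\varepsilon\\&\le\Phi(p')+p'\cdot y-w\cdot(x^\circ_{s'}-y)+\frac{|w|^2}{2\alpha}+\eta+\varepsilon .\end{aligned}$$

Rearranging and dividing by $\tau$ gives (A.3).

For each $(y,z')$, fix a supergradient $q(y,z')\in P$ of $W(\cdot,z')$ at $y$. The supergradient inequality is equivalent to

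$$\Delta(p',y,z')\le\Delta(p',x,z')+(q(y,z')-p')\cdot(x-y)\qquad\text{for all }x\in K.\tag{A.4}$$

Finally, put $H(s)=\beta E_s|q(y_s,z')-p'|^2$. Clearly $H\le R^2$.

#### Part 3: Consequences of Assumption 4

Let Assumption 4 hold in this part. Fix $z'$ and omit it from the notation. Let $y^*$ be an optimal successor. Its only supergradient is $q^*=\nabla W(y^*)$, so $q^*\in P$. For $p\in P$, the vector $\xi=(q^*-p)/L$ has length at most $R/L$. Hence

$$\Delta(p,y^*)\ge W(y^*+\xi)-W(y^*)-p\cdot\xi\ge\frac{|p-q^*|^2}{2L}.$$

Let $y\in K$ and $q=q(y,z')$. Applying this inequality with $p=q$ gives

$$\frac{|q-q^*|^2}{2L}\le\Delta(q,y^*)=W(y)-W(y^*)-q\cdot(y-y^*)\le(q^*-q)\cdot(y-y^*).$$

Therefore $|q-q^*|\le2L|y-y^*|$. For $p'\in P$ it follows that

$$|q-p'|\le2L|y-y^*|+\sqrt{2L\,\Delta(p',y^*)} .$$

Put $\Sigma=\Delta(p',y^*)+\frac\alpha4|y-y^*|^2$. The Cauchy–Schwarz inequality gives

$$|q-p'|^2\le(16L^2/\alpha+2L)\,\Sigma\le18\alpha\kappa^2\,\Sigma.\tag{A.5}$$

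By (A.4) with $x=y^*$,

$$\Delta(p',y)\le\Sigma+\sqrt{18\alpha\kappa^2\Sigma}\,\sqrt{4\Sigma/\alpha}\le10\kappa\Sigma .$$

Take $y=y_s$ and $y^*=y_s^*$, and apply $\beta E_s$ to the last two inequalities. The result is

$$H\le18\alpha\kappa^2S,\qquad X\le10\kappa S.\tag{A.6}$$

#### Part 4: Bound of the Fixed Point Error

Apply Part 2 to one iteration of Algorithm 2, with $U=U_n$. Write $e_n=U_n-W^*$ and $M=(I-\beta Q_\sigma)^{-1}$. The matrix $M$ is nonnegative, with row sums $1/(1-\beta)$. Since $U_{n+1}=Mr$, we have $e_{n+1}=MA$.

Put $a=DU-DY$. Because $Y\le U$, this function is nonnegative on all of $\mathbb R^d\times Z$. For a node $s'$ and any $w\in\mathbb R^d$, (4) gives

$$DY(s')+x_{s'}\cdot w\le DY(p'-w,z')\le DU(p'-w,z')\le DU(s')+x^\circ_{s'}\cdot w+\frac{|w|^2}{2\alpha}.$$

Thus $w\cdot(x_{s'}-x^\circ_{s'})\le a(s')+|w|^2/(2\alpha)$. Take $w=\tau(q-p')$, divide by $\tau$ and add (A.3):

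$$(q-p')\cdot(x_{s'}-y)\le\frac{\tau|q-p'|^2}{\alpha}+\frac{a(s')+\gamma(y,s')+\eta+\varepsilon}{\tau}.$$

Insert this in (A.4) with $y=y_s$ and $x=x_{s'}$, apply $\beta E_s$, and use (A.2). Since $\tau\le1$,

$$A\le-(I-\beta Q_\sigma)F+\frac\tau\alpha H+\frac{\beta Q_\sigma a+\eta+3\varepsilon}{\tau}.\tag{A.7}$$

The term containing $a$ is controlled by the progress made in this iteration. Indeed,

$$(I-\beta Q_\sigma)(Y-U_{n+1})=Y-Y'\ge a-\varepsilon ,$$

and so

$$M\beta Q_\sigma a=Ma-a\le Ma\le Y-U_{n+1}+\frac{\varepsilon}{1-\beta}\le e_n-e_{n+1}+\frac{\varepsilon}{1-\beta}.$$

Apply $M$ to (A.7) and discard $-F\le0$. With $\bar e_n=(1-\beta)e_n$, the following holds at every node and for every $\tau\in(0,1]$:

$$\bar e_{n+1}\le\frac\tau\alpha(1-\beta)MH+\frac{\bar e_n-\bar e_{n+1}+\zeta}{\tau}.\tag{A.8}$$

Recall also that $0\le\bar e_{n+1}\le\bar e_n\le\omega$.

*Proof of c).* By (A.6) and (A.2), $H\le18\alpha\kappa^2(A+\varepsilon)$. Hence $(1-\beta)MH\le18\alpha\kappa^2(\bar e_{n+1}+\varepsilon)$. Choose $\tau=1/(36\kappa^2)$ in (A.8) and put $C=72\kappa^2$. This gives

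$$\bar e_{n+1}\le\varepsilon+C(\bar e_n-\bar e_{n+1}+\zeta).$$

With $\theta=C/(1+C)\le1-1/(73\kappa^2)$, this reads

$$\bar e_{n+1}\le\theta\bar e_n+(1-\theta)(\varepsilon+C\zeta).$$

Therefore $\bar e_n\le\theta^n\omega+\varepsilon+C\zeta$. Now use (A.1) and $\eta+\varepsilon\le\kappa^2\zeta$.

*Proof of b).* Fix a node. If $\bar e_{n+1}>0$ there, choose $\tau=2\bar e_{n+1}/B\le1$. Since $H\le R^2$, the first term on the right of (A.8) is at most $\bar e_{n+1}/2$. Hence

$$\bar e_{n+1}^{\,2}/B\le\bar e_n-\bar e_{n+1}+\zeta .$$

Put $v_n=\max\{\bar e_n-\sqrt{B\zeta},0\}$, a nonincreasing sequence bounded by $B/2$. Whenever $v_{n+1}>0$, the last inequality gives $v_n\ge v_{n+1}+v_{n+1}^2/B$, and so

$$\frac1{v_{n+1}}-\frac1{v_n}\ge\frac1{B+v_{n+1}}\ge\frac1{2B}.$$

It follows that $v_n\le2B/(n+1)$, and (A.1) completes the proof. ■

### Proof of Theorem 3.2

Part a) was proved above. Let Assumption 4 hold.

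#### Part 1: Contraction of the Value Loss

Let $F_j$ be the maximum over the nodes of $\Delta(p,x,z)$, where $x$ is the $k$-component of the maximizer defining $DU_{j-1}(p,z)$. For any $x\in K$ and $p\in P$,

$$\Delta(p,x,z)\le\max_{k\in K}\,(q(x,z)-p)\cdot(k-x),$$

so $F_1\le R\operatorname{diam}(K)$.

Apply Part 2 of the preceding proof with $U=U_{j-1}$, $Y=U_j$ and $Y'=U_{j+1}$. Combine (A.4) with $x=x^\circ_{s'}$, (A.3) with $\tau=1/(18\kappa^2)$, and (A.5). For every $y\in K$, every optimal successor $y^*$ and every node $s'$, this gives

$$\Delta(p',y,z')\le F_j+\tfrac12\Big[\Delta(p',y^*,z')+\tfrac\alpha4|y-y^*|^2\Big]+18\kappa^2\big(\gamma(y,s')+\eta+\varepsilon\big).\tag{A.9}$$

Take $y=y_s$ and $y^*=y_s^*$, apply $\beta E_s$, and use (A.2):

$$X-\tfrac12S\le\Lambda_j,\qquad\text{where }\Lambda_j=F_j+18\kappa^2(\eta+2\varepsilon).\tag{A.10}$$

By (A.6), $\frac12S\ge(X-\frac12S)/(20\kappa)$. Put $\vartheta=1-1/(20\kappa)$. Then (A.2) and (A.10) give

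$$F\le X-S+2\varepsilon\le\vartheta\big(X-\tfrac12S\big)+2\varepsilon\le\vartheta\Lambda_j+2\varepsilon .$$

The maximum of $F$ is $F_{j+1}$, so $F_{j+1}\le\vartheta F_j+18\kappa^2\zeta$. Consequently

$$F_n\le\vartheta^{n-1}R\operatorname{diam}(K)+360\kappa^3\zeta,\qquad\Lambda_n\le\ell_n .$$

#### Part 2: Bound of the Policy Error

Fix $(k,z)$, and put $y=g_n(k,z)$ and $y^*=g(k,z)$. Write each minimum defining $V_n(\cdot,z')$ as a minimum over probability distributions on $P_h$. The minimax theorem on $\Gamma(k,z)$ then gives a distribution of $s'=(p',z')$, with marginal $Q(z,\cdot)$ and expectation $E$, with two properties. First, $\gamma(y,s')=0$ almost surely, where the slack refers to $Y=U_n$. Second, $y$ maximizes $u(k,k',z)+\beta E[p']\cdot k'$ over $k'\in\Gamma(k,z)$. By $\alpha$-concavity,

$$\beta E[p']\cdot(y-y^*)\ge u(k,y^*,z)-u(k,y,z)+\tfrac\alpha2|y-y^*|^2 .$$

The one-period loss from choosing $y$ is

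$$\lambda(k,z)=W(k,z)-u(k,y,z)-\beta EW(y,z').$$

Adding $\beta E[W(y^*,z')-W(y,z')]$ to both sides of the previous inequality gives

$$\beta E\Delta(p',y,z')\ge\lambda(k,z)+\beta E\Delta(p',y^*,z')+\tfrac\alpha2|y-y^*|^2 .$$

By (A.9) with $j=n$, the left-hand side is at most

$$\Lambda_n+\tfrac12\beta E\Delta(p',y^*,z')+\tfrac\alpha8|y-y^*|^2 .$$

Hence $\lambda(k,z)\le\Lambda_n\le\ell_n$.

The objective in (1) is $\alpha$-concave, so $\frac\alpha2|y-y^*|^2\le\lambda(k,z)$. This proves the bound on $\|g_n-g\|$. Moreover, $W-W_{g_n}$ is the expected discounted sum of $\lambda$ along the path generated by $g_n$. It therefore lies between $0$ and $\ell_n/(1-\beta)$, which proves b).

#### Part 3: Bound after One Evaluation

Take $j=n$. By (A.2) and (A.10),

$$S\le X+2\varepsilon\le\Lambda_n+\tfrac12S+2\varepsilon,$$

so $S\le2\Lambda_n+4\varepsilon$. It follows that

$$A\le X+\varepsilon\le\Lambda_n+\tfrac12S+\varepsilon\le2\ell_n+3\varepsilon .$$

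The evaluation after sweep $n+1$ gives $U-W^*=(I-\beta Q_\sigma)^{-1}A$. By (A.1),

$$(1-\beta)\|V_U-W\|\le2\ell_n+3\varepsilon+\eta\le3\ell_n .\qquad■$$

### Proof of Proposition 3.3

a) Take

$$u(k,k')=2k'-\tfrac12(k^2+k'^2),\qquad\Gamma(k)=\big[0,\ \min\{k+\tfrac13,\tfrac23\}\big].$$

Let $c$ solve $c=\frac{10}9+\beta(c-\frac29)$, and define

$$W(k)=\begin{cases}u(k,k+\frac13)+\beta\big(c-\frac12(k+\frac13)^2\big),&0\le k\le\frac13,\\[2pt] c-\frac12k^2,&\frac13\le k\le1.\end{cases}$$

This function is continuous, and each piece is concave. Its one-sided slopes at $\frac13$ are $1-\frac23\beta$ and $-\frac13$. It is therefore concave, with slopes in $[-2,2]$ and a drop in slope of at least $\frac23$ at $\frac13$.

The concave function $k'\mapsto u(k,k')+\beta W(k')$ has derivative $\frac43-\frac23\beta>0$ at $k'=\frac23$. Its maximum over $\Gamma(k)$ is thus attained at the upper endpoint. Substitution shows that $W$ solves (1).

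The point $\frac13$ divides its dyadic cell in the ratio $1:2$ or $2:1$. At that point, $W$ exceeds its chord over the cell by at least $\frac23\cdot\frac29h=\frac4{27}h$. An affine function must differ from $W$ by at least half of this amount, either at $\frac13$ or at an endpoint of the cell.

b) One of the $N$ sets has volume at least $\operatorname{vol}K/N$. A set of diameter $l$ lies in a cube of side $l$, so this set contains a segment of length $l\ge(\operatorname{vol}K/N)^{1/d}$. At the midpoint of the segment, the $\alpha$-concave function $W(\cdot,z)$ exceeds its chord by at least $\alpha l^2/8$. As in part a), $\|V-W\|\ge\alpha l^2/16$. ■
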